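# THE NUMBER OF PRICE CHANGES IN MEAN COST CYCLICAL GAMES

Claude

*Autonomous unpublished manuscript*

We determine the worst-case behavior of the decomposition procedure of Pisaruk (1999), which extends the Gurvich–Karzanov–Khachiyan algorithm to games with arbitrary systems of prohibitions. We consider networks with no cycle of cost zero, an assumption without which the procedure can give a wrong answer. On graphs with $n$ vertices, no multiple arcs, and integer costs of absolute value at most $W$, the largest number of iterations is $\min\{nW,\,n^{n/4}\}^{1+o(1)}$. Thus the pseudopolynomial dependence on $W$ persists up to superexponential costs, and the bound $O(2^{n/2})$ known for ordinary mean payoff games fails under prohibitions. If multiple arcs are allowed, the number of iterations is at most a polynomial times the square root of the product of the outdegrees, and this square root is attained.

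*Key words.* Mean payoff games, games with prohibitions, potential transformations, worst-case analysis.

## 1. Introduction.

Consider a directed graph $G=(V,E)$ with $n$ vertices, $m$ arcs, and integer arc costs $c$. Loops are permitted. Multiple arcs are excluded unless we say otherwise. Each vertex $v$ has a nonempty set $E(v)$ of outgoing arcs and a family $\mathcal F(v)$ of subsets of $E(v)$, called *independent*. This family is closed under taking subsets, contains $\varnothing$, and does not contain $E(v)$. The other subsets of $E(v)$ are *dependent*, and $\mathcal C(v)$ denotes the family of minimal dependent sets, or *circuits*. These data form a *game network*.

Two players move a chip on $G$ forever. When the chip is at $v$, the player Long forbids an independent set, and the player Short moves the chip along one of the remaining arcs. Short pays Long the lower limit of the mean cost of the arcs traversed.

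We speak of a *cardinality network* if each $\mathcal F(v)$ consists of all sets up to a given size. This is the model of Karzanov and Lebedev (1993). A network is *ordinary* if at each vertex Long may forbid either nothing or any proper subset of $E(v)$. Ordinary networks give the mean payoff games of Ehrenfeucht and Mycielski (1979) and Gurvich et al. (1988).

Pisaruk (1999) solves the general game by repeated calls to a procedure *Decompose*, which is meant to find the positions of negative value. The procedure keeps a price at each vertex, and in each iteration it raises the prices of one vertex set by a common amount. Pisaruk bounds the number of iterations by $O(n^2\|c\|_\infty)$.

We ask how far this bound can be improved. For ordinary networks the dependence on the costs disappears once they exceed about $2^{n/2}$. We show that under general prohibitions it disappears only at $n^{n/4+o(n)}$, roughly the fourth root of $n!$.

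## 2. The main theorem.

Given prices $p:V\to\mathbb R$, the *reduced cost* of an arc is $c_p(v,w)=c(v,w)+p(v)-p(w)$. An arc of reduced cost zero is *tight*. Put

$$
\operatorname{ext}(v,c_p)=\min_{C\in\mathcal C(v)}\ \max_{e\in C}c_p(e).
$$

Thus $\operatorname{ext}(v,c_p)\le0$ if and only if the arcs of $E(v)$ with nonpositive reduced cost form a dependent set. Likewise, $\operatorname{ext}(v,c_p)\ge0$ if and only if those with negative reduced cost form an independent set.

For $X\subseteq V$, let $D_p(v,X)$ consist of the arcs of $E(v)$ that either have negative reduced cost, or are tight and end in $X$. Figure 1 restates Pisaruk's procedure in this notation.

> **procedure** *Decompose*
>
> 0. Start with $p=0$.
> 1. Find the least set $X$ that contains every $v$ for which $D_p(v,X)$ is dependent.
> 2. Let $\epsilon$ be the supremum of those $\epsilon'\ge0$ for which $p'=p+\epsilon'\chi^X$ gives $\operatorname{ext}(v,c_{p'})\le0$ on $X$ and $\operatorname{ext}(v,c_{p'})\ge0$ outside $X$.
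> 3. If $\epsilon=\infty$, return $X$ and $p$. Otherwise replace $p$ by $p+\epsilon\chi^X$ and go to Step 1.

FIGURE 1. The decomposition procedure. Here $\chi^X$ is the characteristic function of $X$.

Call a network *nondegenerate* if no simple directed cycle has cost zero. On such a network the output is correct. Indeed, $\epsilon=\infty$ means that Short can keep the chip inside $X$ on arcs of nonpositive reduced cost, and Long can keep it outside $X$ on arcs of nonnegative reduced cost. Since no cycle costs zero, the values are negative on $X$ and positive elsewhere.

REMARK. Some such assumption is needed, although Pisaruk (1999) does not make it. Take a loop of cost $0$ at $v$, a loop of cost $1$ at $w$, an arc $(v,w)$ of cost $-1$, and no prohibitions. The procedure returns $X=\{v\}$, but the value of $v$ is $0$. Replacing $c$ by $(n+1)c+1$ makes any network nondegenerate. It preserves the set of negative simple cycles, and hence the set of positions of negative value.

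Let $T(n,W)$ be the largest number of iterations of *Decompose* on a nondegenerate network with $n$ vertices, no multiple arcs, and $\|c\|_\infty\le W$, where $W$ is a positive integer. Let $T(n)=\sup_W T(n,W)$.

**THEOREM 1.**

(a) *$T(n,W)\le(n-1)W+1$. If $W\le2^{n/4}$, then $T(n,W)\ge nW/64$, and ordinary networks suffice for this lower bound.*

(b) *$n^{n/4}\,2^{-O(n)}\le T(n)\le n^{n/4}\,2^{O(n\sqrt{\log n})}$.*

(c) *$T(n,W)=\min\{nW,\,n^{n/4}\}^{1+o(1)}$ as $n\to\infty$, uniformly in $W$.*

(d) *Allow multiple arcs, and let $\Delta=\prod_v|E(v)|$. A nondegenerate network takes at most $4n^2\sqrt{m\Delta}+1$ iterations. For every even $d\ge2$ and every $h\ge1$, some nondegenerate cardinality network with $2h+2$ vertices and $\Delta=d^{2h}$ takes at least $\sqrt\Delta$ iterations.*

The proof occupies §§3–6. The main contribution is the pair of bounds in (b).

The closest earlier results concern ordinary networks. The analysis of Gurvich et al. (1988) gives $2^{O(n)}$ iterations. Exponential examples and refined estimates for potential transformation algorithms are discussed by Lebedev (2016) and Bashlaeva and Kovkov (2019). For nondegenerate ordinary networks, Ohlmann (2021) proved the upper bounds $nW+1$ and $O(2^{n/2})$. The upper bound in (a) extends the first of these to prohibitions, while (b) shows that the second has no extension of the form $2^{O(n)}$.

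The idea of gaining a square root by working on the smaller side of the partition $(X,V\setminus X)$ comes from Dorfman et al. (2019); see also Kozachinskiy (2020). We combine it with a count of paths. The example in §4 uses the familiar device of repeated folding. A mean payoff game whose value has exponentially many breakpoints in a parameter appears, for instance, in Loff and Skomra (2024).

Our lower bounds concern a method, and not the complexity of the game. Mean payoff games have recently been solved in strongly polynomial time by other means; see Comin (2026), who refines an algorithm due to OpenAI. We do not determine the analog of $T(n)$ for cardinality networks without multiple arcs.

## 3. The price trajectory.

From now on all networks are nondegenerate. Multiple arcs are allowed in this section.

In Step 2 we have $\epsilon>0$. For $v\in X$, the set $D_p(v,X)$ is dependent, and its arcs keep nonpositive reduced costs for small $\epsilon'$. For $v\notin X$, it is independent, and it contains all arcs of $E(v)$ that are negative for small $\epsilon'$. A finite step ends when some arc between $X$ and its complement is tight, so by induction all finite steps are integers. By the maximality of $\epsilon$, consecutive iterations use different sets $X$.

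Let the prices rise continuously at unit speed, with the last step lasting forever, and write $p_t$ for the prices at time $t\ge0$. Each function $t\mapsto p_t(v)$ is piecewise linear with slopes $0$ and $1$. A time $t>0$ at which some slope changes is a *breakpoint*. The number of iterations is one more than the number of breakpoints.

During an iteration, $\operatorname{ext}(v,c_{p_t})$ is nondecreasing and nonpositive for $v\in X$. It is nonincreasing and nonnegative for $v\notin X$. So it never changes sign, and once zero it stays zero. It follows that $p=p_t$ satisfies, for every $v$,

$$
0\le p(v)\le t,\qquad
\operatorname{ext}(v,c_p)>0\Rightarrow p(v)=0,\qquad
\operatorname{ext}(v,c_p)<0\Rightarrow p(v)=t. \tag{1}
$$

These are essentially the invariants in Lemma 3 of Pisaruk (1999). They determine the trajectory.

**LEMMA 1.** *For each $t\ge0$, the only solution of* (1) *is $p_t$.*

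PROOF. Suppose that $p$ and $q$ are solutions and that $q-p$ has a positive maximum, attained at $v$. Then $q(v)>0$ and $p(v)<t$, so $\operatorname{ext}(v,c_q)\le0\le\operatorname{ext}(v,c_p)$. A dependent set is not contained in an independent one, so some arc $(v,w)$ has $c_q(v,w)\le0\le c_p(v,w)$. But

$$c_q(v,w)-c_p(v,w)=(q-p)(v)-(q-p)(w)\ge0.$$

Hence this arc is tight for $p$, and the maximum is also attained at $w$. Repeating the argument yields a cycle of cost zero, a contradiction. □

REMARK. No other rule for choosing $X$ and $\epsilon$ is faster if it preserves (1), with $t$ the total step length, up to and along a final infinite step. By Lemma 1, the iterates of such a rule lie on the trajectory. The equality $p_{t+\epsilon}-p_t=\epsilon\chi^X$ then forces the trajectory to be linear on $[t,t+\epsilon]$. Our lower bounds therefore apply to every such rule.

**LEMMA 2.** *Let $\tau$ be a breakpoint. There are a vertex $v$ whose slope changes at $\tau$ and two simple paths $P_0,P_1$ from $v$, possibly without arcs, that have only $v$ in common and satisfy the following. For each $i\in\{0,1\}$, on some open interval with endpoint $\tau$, all arcs of $P_i$ are tight, all its vertices have slope $i$, and its last vertex has nonzero* ext *and price $it$.*

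PROOF. The arcs tight at time $\tau$ form an acyclic graph. So we can choose a vertex $v$ that changes slope at $\tau$ and from which these arcs lead to no other such vertex.

Take a short open interval next to $\tau$ on which $v$ has slope $i$, and on which all slopes and the signs of all reduced costs and ext values are constant. On this interval a tight arc joins vertices of equal slope, and every vertex with zero ext has an outgoing tight arc. Following tight arcs from $v$, we reach a vertex with nonzero ext. This gives $P_i$, and by (1) its last vertex has price $it$.

Both paths are tight at $\tau$ by continuity. A common vertex would change slope at $\tau$, so it can only be $v$. □

**THEOREM 2.** *The number of breakpoints is at most $(n-1)\|c\|_\infty$, and at most $4n^2\sqrt{m\Delta}$.*

PROOF. Sum the reduced costs along the paths of Lemma 2. This gives

$$
p_\tau(v)=-c(P_0),\qquad \tau-p_\tau(v)=c(P_1). \tag{2}
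$$

The two paths have at most $n-1$ arcs together. Hence $\tau=c(P_1)-c(P_0)$ is a positive integer not exceeding $(n-1)\|c\|_\infty$.

Define the *weight* of a path as the product of the outdegrees of all its vertices except the last. The product of the weights of $P_0$ and $P_1$ is at most $|E(v)|\Delta\le m\Delta$. So one of them has weight at most $R=\sqrt{m\Delta}$.

The reciprocal of the weight is the probability that a uniform random walk follows the path. Consequently there are at most $R$ paths of weight at most $R$ with a given first vertex and a given length, and at most $n^2R$ such simple paths in all.

Both $p_t(v)$ and $t-p_t(v)$ are nondecreasing. By (2), a path $P_i$ and its index $i$ determine a level set of one of these functions. This level set is an interval, and $\tau$ is one of its endpoints because the slope of $v$ changes at $\tau$. Each path therefore accounts for at most four breakpoints. □

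## 4. An acyclic example.

For the constructions it is convenient to center the prices. Put $\theta=t/2$ and $g(v)=p(v)-\theta$, and let $[x]$ denote the point of $[-\theta,\theta]$ nearest to $x$. Then (1) is equivalent to

$$
g(v)=\Big[\max_{C\in\mathcal C(v)}\ \min_{(v,w)\in C}\big(g(w)-c(v,w)\big)\Big]\qquad(v\in V). \tag{3}
$$

We call $g(w)-c(v,w)$ the *offer* of the arc $(v,w)$.

Both of our examples contain two *terminals* $s$ and $\bar s$. The only arc leaving $s$ is a loop of negative cost, and the only arc leaving $\bar s$ is a loop of positive cost. Hence $g(s)=\theta$ and $g(\bar s)=-\theta$. To reach a prescribed number of vertices, we add isolated vertices with loops of cost $1$.

**THEOREM 3.** *The lower bounds in Theorem* 1(a) *and* 1(d) *hold.*

PROOF. Take vertices $v_j,\bar v_j$ for $0\le j\le h$, where $v_0=s$ and $\bar v_0=\bar s$ have loops of cost $-1$ and $1$. Put

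$$
A_1=d^h+\{1,3,\dots,d-1\}\,d^{h-1},\qquad A_j=\{1,3,\dots,d-1\}\,d^{h-j}\quad(2\le j\le h).
$$

For each $a\in A_j$, give both $v_j$ and $\bar v_j$ an arc of cost $a$ to $v_{j-1}$ and an arc of cost $-a$ to $\bar v_{j-1}$. Long may forbid up to $d/2-1$ arcs at $v_j$ and up to $d/2$ arcs at $\bar v_j$. The only cycles are the two loops, and $\Delta=d^{2h}$.

In (3), the vertex $v_j$ selects the upper median of its $d$ offers and $\bar v_j$ selects the lower median. Let $d^h\le\theta\le2d^h$, and define

$$y_0=\theta,\qquad y_j=\min_{a\in A_j}|y_{j-1}-a|.$$

Then $g(v_j)=y_j$, $g(\bar v_j)=-y_j$ solves (3), because the offers at level $j$ are the numbers $\pm(y_{j-1}-a)$ with $a\in A_j$, and they all lie in $[-\theta,\theta]$. By Lemma 1 this solution is the trajectory.

As $\theta$ runs through its interval, $y_j$ sweeps the interval $[0,d^{h-j}]$ exactly $d^j$ times, in alternating directions. So there are at least $d^h$ iterations, which proves the bound in (d).

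For (a) we may assume $nW\ge64$. Take $d=2$, so that the network is ordinary and has no multiple arcs. Let $h$ be the largest integer with $2^h\le nW/32$. Replace each arc of cost $a$ by a path of $\lceil|a|/W\rceil$ arcs whose integer costs have the sign of $a$, have absolute value at most $W$, and sum to $a$.

The solution above extends along each such path with all its later arcs tight. The new values lie between the value at the end of the path and the offer of the original arc, so no truncation occurs. Thus there are still at least $2^h>nW/64$ iterations.

The absolute costs of the original arcs other than loops sum to less than $8\cdot2^h$, so at most $n/4$ vertices were added. Since $W\le2^{n/4}$, we also have $2h+2\le n/2+2\log_2n-8\le3n/4$. □

## 5. A superexponential example.

An acyclic graph without multiple arcs has at most $2^n$ paths, so the counting in Theorem 2 rules out a superexponential acyclic example. In the next network the order in which the vertices fold one another changes with time.

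**THEOREM 4.** *Let $q\ge2$, $1\le\ell\le q(q-1)$, and $n\ge2q^2+2$. There is a nondegenerate network with $n$ vertices, no multiple arcs, and $\|c\|_\infty\le5n(2q+1)^\ell$, on which Decompose makes at least $(q/\mathrm e)^\ell$ iterations. Membership in each $\mathcal F(v)$ can be tested in linear time.*

PROOF. *The network.* Take $q$ disjoint *blocks*, each consisting of $q$ vertices numbered $1,\dots,q$. Let $B_1,\dots,B_\ell$ be the first $\ell$ blocks on an Euler tour of the complete loopless digraph on the blocks. Consecutive blocks differ, no ordered pair $(B_{j-1},B_j)$ repeats, and each block occurs at most $q-1$ times. Discard the blocks that do not occur, and put $B_0=\{s\}$. Give each block vertex $v$ a twin $\bar v$.

Let $\delta_j=4n(2q+1)^{\ell-j}$ for $0\le j\le\ell$. For $1\le j\le\ell$, each $w\in B_{j-1}$, and the vertex $v\in B_j$ with number $i$, call $(v,w)$ a *link*, and set

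$$a_{vw}=(2i-1)\delta_j,\qquad b_{vw}=(2i+1)\delta_j .$$

The open intervals $(a_{vw},b_{vw})$ belonging to different pairs $(j,i)$ are disjoint, since those with a given $j$ are disjoint and lie in $(\delta_j,\delta_{j-1})$.

Each link contributes a *pair* of arcs leaving $v$ and a pair leaving $\bar v$:

$$
\begin{aligned}
c(v,w)&=1+a_{vw},& c(v,\bar w)&=1-b_{vw},\\
c(\bar v,\bar w)&=1-a_{vw},& c(\bar v,w)&=1+b_{vw}.
\end{aligned}
$$

At $v$, Long may forbid at most one arc from each pair. At $\bar v$, he may forbid any set that leaves some pair untouched. These two systems are dual in the sense of Pisaruk (1999, §3). The loops at $s$ and $\bar s$ cost $-\delta_0-2$ and $\delta_0+1$.

There are no multiple arcs, and the costs obey the stated bound. Every simple cycle other than a terminal loop has cost congruent to its length modulo $4n$. Hence the network is nondegenerate.

*An approximate solution.* The circuits at $v$ are the pairs, and the circuits at $\bar v$ are the transversals of the pairs. Thus (3) reads

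$$
\begin{aligned}
g(v)&=\big[\max_w\min\{g(w)-a_{vw},\ b_{vw}+g(\bar w)\}-1\big],\\
-g(\bar v)&=\big[\max_w\min\{-g(\bar w)-a_{vw},\ b_{vw}-g(w)\}+1\big],
\end{aligned} \tag{4}
$$

where $w$ ranges over the links $(v,w)$. Put $f_{vw}(x)=\min\{x-a_{vw},\,b_{vw}-x\}$. We compare (4) with the system

$$
y(s)=\theta,\qquad y(v)=\max\big\{-\theta,\ \max_w f_{vw}(y(w))\big\}. \tag{5}
$$

Since $f_{vw}(x)\le x-4n$, a solution of (5) is obtained as in Dijkstra's algorithm. Start with $s$. Evaluate the right-hand sides using only the vertices fixed so far, fix a vertex of largest value, and repeat. The values fixed do not increase, so later vertices do not affect earlier ones. All values lie in $[-\theta,\theta]$.

Let $\eta(v)=\max\{|g(v)-y(v)|,\ |g(\bar v)+y(v)|\}$, so that $\eta(s)=0$. We claim that if $\eta(v)>0$, then some link $(v,w)$ satisfies

$$
\eta(v)\le\eta(w)+1-\big(y(v)-f_{vw}(y(w))\big). \tag{6}
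$$

Let $x\in\{g(v),-g(\bar v)\}$ be at distance $\eta(v)$ from $y(v)$. By (4), $x=[\max_w x_w]$ for numbers $x_w$ with $|x_w-f_{vw}(y(w))|\le\eta(w)+1$. If $x>y(v)$, then $x>-\theta$, so $x\le x_w$ for some $w$, and (6) follows. If $x<y(v)$, then $y(v)>-\theta$, so $y(v)=f_{vw}(y(w))$ for some $w$. Also $x<\theta$, so $x\ge x_w$, and (6) follows again.

The term in parentheses in (6) is nonnegative, and it is at least $y(v)-y(w)+4n$. Summing (6) shows that the links satisfying it contain no cycle. Following them from $v$, we reach a vertex with $\eta=0$ in at most $q^2$ steps. Therefore

$$\eta(v)\le q^2<n/2. \tag{7}$$

*Counting breakpoints.* Choose distinct vertices $w_j\in B_j$ for $1\le j\le\ell$, with numbers $i_j$, and let $w_0=s$. Consider

$$
\theta=\theta^*+x,\qquad \theta^*=4n+\sum_{j=1}^{\ell}(2i_j-1)\delta_j,\qquad |x|\le2n .
$$

For $0\le j<\ell$ put $\theta_j=\theta-\sum_{r\le j}(2i_r-1)\delta_r$, and put $\theta_\ell=4n-|x|$. We have $\theta_{\ell-1}=2i_\ell\delta_\ell+x$, and downward induction gives $0<\theta_j\le\delta_j$. It follows that $f_{w_jw_{j-1}}(\theta_{j-1})=\theta_j$ for $1\le j\le\ell$.

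We show by induction that $y(w_j)=\theta_j$. Say that $w$ *feeds* $v$ if $(v,w)$ is a link with $f_{vw}(y(w))>0$. By the disjointness of the intervals, a vertex feeds at most one vertex.

Suppose the assertion holds for all indices below $j$. Then $w_{r-1}$ feeds $w_r$ for all $r\le j$, and $y(w_j)>0$. In (5), a block vertex of positive value takes that value from a vertex of larger value that feeds it. Tracing back from $w_j$, we obtain a sequence of distinct vertices from $s$ to $w_j$, each feeding the next. This sequence must be $w_0,\dots,w_j$, because these vertices are distinct. Hence $y(w_j)=f_{w_jw_{j-1}}(\theta_{j-1})=\theta_j$.

In particular, $y(w_\ell)$ takes the values $2n,4n,2n$ at $x=-2n,0,2n$. By (7), $g(w_\ell)$ is not an affine function of $\theta$ on $[\theta^*-2n,\theta^*+2n]$, so this interval yields a breakpoint.

Different choices of $w_1,\dots,w_\ell$ give numbers $\theta^*$ that differ by a nonzero multiple of $8n$, so their intervals are disjoint. A block that occurs $r$ times contributes $q(q-1)\cdots(q-r+1)\ge(q!)^{r/q}\ge(q/\mathrm e)^r$ choices. The total is at least $(q/\mathrm e)^\ell$. □

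REMARK. With these loop costs, the initial search interval of Pisaruk's main algorithm is $[-\delta_0-2,\delta_0+2)$. Its first call to *Decompose* is therefore exactly the run just analyzed.

## 6. An upper bound for graphs without multiple arcs.

For these graphs Theorem 2 gives about $n^{n/2}$ iterations. We now halve the exponent.

**THEOREM 5.** *A nondegenerate network without multiple arcs has at most $n^{n/4}\,2^{O(n\sqrt{\log n})}$ breakpoints.*

We pass to smaller and smaller time intervals and measure progress in two ways. Prices become affine, and arcs cease to be tight anywhere in the interval. As long as little progress is made, a path that stays tight for a long time has only $n^{1+o(1)}$ such continuations by two arcs, instead of $n^2$. This is Lemma 4, and it supplies the second square root.

Assume $n\ge3$ and set

$$
\rho=\lceil\sqrt{\log_2n}\,\rceil,\quad \beta=2^\rho,\quad L=3^\rho,\quad \Lambda=2L+1,\quad k=\lceil\log_2n\rceil,
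$$

$$
\Gamma=1+L\ln(2n),\quad \lambda=k^2L\ln(\Gamma n),\quad \mu=4\beta\Lambda\Gamma\lambda .
$$

Each of these numbers is at most $\beta^{O(1)}$.

The times at which an ext value first becomes zero cut the time axis into at most $n+1$ *phases*. An *interval* of time will mean a compact interval of positive length within one phase. For an interval $J$, let $M(J)$ be the set of vertices whose price is not affine on $J$. Let $A(J)$ be the set of arcs that have both ends in $M(J)$ and are tight at some time in $J$. Both sets can only shrink when $J$ shrinks, and $A(J)$ contains no loops.

A *walk* in $A(J)$ may traverse arcs in either direction. Let $N_r^J(z,b)$ be the number of walks from $z$ to $b$ in $A(J)$ with at most $r$ arcs, counting the empty walk when $b=z$. Put $\psi(0)=0$ and $\psi(N)=1+\ln N$ for $N\ge1$. Define

$$
\varphi_{z,r}(J)=\ln\sum_{b\in V}\psi\big(N_r^J(z,b)\big),\qquad
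\Phi(J)=\sum_{z\in V}\sum_{r=1}^{L}\varphi_{z,r}(J).
$$

No $\varphi_{z,r}$ increases when $J$ shrinks. For $r\le L$ we have $N_r^J(z,b)\le(2n)^L$, so each value of $\psi$ above is at most $\Gamma$. Hence

$$0\le\Phi(J)\le nL\ln(\Gamma n)=n\lambda/k^2. \tag{8}$$

Fix an interval $I$. Let $K_r(z)$ be the set of vertices reachable from $z$ by a walk in $A(I)$ with at most $r$ arcs. For $J\subseteq I$, write $\omega_{z,r}(J)=\varphi_{z,r}(I)-\varphi_{z,r}(J)\ge0$.

**LEMMA 3.** *Let $J\subseteq I$, $1\le r\le L$, and $K=K_r(z)$.*

(a) *For each $b\in K$, choose uniformly a walk from $z$ to $b$ in $A(I)$ with at most $r$ arcs. The expected number of chosen walks not contained in $A(J)$ is at most $\Gamma|K|\,\omega_{z,r}(J)$.*

(b) *At most $2\Gamma|K|\,(\Phi(I)-\Phi(J))$ arcs of $A(I)\setminus A(J)$ have an end in $K_{r-1}(z)$.*

PROOF. For integers $0\le N'\le N$ with $N\ge1$, we have $1-N'/N\le\psi(N)-\psi(N')$. So the expectation in (a) is at most

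$$
\exp\varphi_{z,r}(I)-\exp\varphi_{z,r}(J)\le\omega_{z,r}(J)\exp\varphi_{z,r}(I)\le\Gamma|K|\,\omega_{z,r}(J).
$$

For (b), apply (a) with center $u\in K_{r-1}(z)$ and radius $1$. At most two arcs join any two vertices, so each arc of $A(I)$ at $u$ is chosen with probability at least $1/2$. Since $K_1(u)\subseteq K$, at most $2\Gamma|K|\,\omega_{u,1}(J)$ of these arcs are missing from $A(J)$. Now sum over $u$. □

Call a division of $I$ into consecutive intervals *quiet* if each of its *parts* $J$ satisfies

$$|M(I)\setminus M(J)|\le k,\qquad \Phi(I)-\Phi(J)\le\lambda .$$

Fix a quiet division. A *chain* of length $j$ is a sequence $(u_0,\dots,u_j)$ such that the price of $u_0$ is constant on $I$, the vertices $u_1,\dots,u_j$ lie in $M(I)$, and each $(u_i,u_{i-1})$ is an arc. The chain *holds* on a part $J$ if all its prices are constant and all its arcs are tight on $J$.

A chain determines the prices that its vertices have whenever it holds. Since prices are nondecreasing, the parts on which it holds are consecutive. Call the chain *lasting* if $j=0$ or if it holds on at least $\Lambda$ parts. Initial segments of lasting chains are lasting.

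**LEMMA 4.** *In a quiet division, a chain has at most $24\beta L\mu n$ lasting extensions by two vertices.*

PROOF. Identify the extension by $u,v$ with the arc $e=(v,u)$. Let $B\subseteq A(I)$ be the set of arcs that give lasting extensions. For each $e\in B$, choose a *window* of $\Lambda$ consecutive parts on which the extension holds. On this window $e$ is tight, and $u$ has a constant price $\xi(u)$. Since there are no multiple arcs, $\xi(u)$ depends only on $u$ and the given chain.

*Step 1: assigning arcs to centers.* For $1\le r\le L$, say that $(z,r)$ *serves* $e=(v,u)\in B$ if $u\in K_{r-1}(z)$ and

$$
\sum_{J\text{ in the window of }e}\omega_{z,r}(J)\le\frac{2\beta\Lambda\lambda}{|K_r(z)|}. \tag{9}
$$

Fix $e=(v,u)$. Since $\beta^\rho\ge n$, some $r_0\in\{1,3,\dots,3^{\rho-1}\}$ satisfies $|K_{3r_0}(u)|\le\beta|K_{r_0}(u)|$. This is the ball-growing argument of Awerbuch (1985). Put $r=2r_0$. Every $z\in K_{r_0}(u)$ has $u\in K_{r-1}(z)$ and $|K_r(z)|\le\beta|K_{r_0}(u)|$.

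The left-hand sides of (9), summed over all $z$, total at most $\Lambda\lambda$. So for at least half of the vertices $z\in K_{r_0}(u)$ the left-hand side is at most $2\Lambda\lambda/|K_{r_0}(u)|$, and then $(z,r)$ serves $e$. Thus

$$
\sum_{(z,r)\text{ serving }e}\frac1{|K_r(z)|}\ge\frac1{2\beta}. \tag{10}
$$

We shall show that each $(z,r)$ serves at most $12\mu|K_r(z)|$ arcs. Summing (10) over $B$ then gives $|B|/(2\beta)\le12\mu nL$, as required.

*Step 2: comparing prices with the price of the center.* Fix $(z,r)$ and put $K=K_r(z)$. The served arcs have both ends in $K$, so we may assume that $|K|>2\mu$ and that some arc is served.

Choose walks as in Lemma 3(a). Call $b\in K$ *loose for $e$* if its walk is not contained in $A(J)$ for some part $J$ of the window of $e$. By (9), a served arc has at most $\mu/2$ loose vertices in expectation. By Markov's inequality, we can fix the walks so that at least half of the served arcs have at most $\mu$ loose vertices each. Let $B'$ be the set of these arcs. It remains to prove that $|B'|\le6\mu|K|$.

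When an arc is traversed from $x$ to $x'$, its tightness prescribes the difference $p(x')-p(x)$. Let $h(b)$ be the sum of the prescribed differences along the walk from $z$ to $b$. For $e\in B'$, let $Z(e)$ be the interval of values taken by $p_t(z)$ on the window of $e$. We claim that

$$
p_t(b)-h(b)\in Z(e) \tag{11}
$$

whenever $b$ is not loose for $e$ and $t$ lies in the middle part of the window.

Indeed, the walk to $b$ has at most $L$ arcs, and each of them is tight at some time in every part of the window. Choose times $t_1\le t_2\le\cdots$ in the first $L$ parts at which its first, second, and later arcs are tight. Monotonicity of the prices gives $p_t(b)\ge p_{t_1}(z)+h(b)$. Times $t_1'\ge t_2'\ge\cdots$ in the last $L$ parts similarly give $p_t(b)\le p_{t_1'}(z)+h(b)$. The case of an empty walk is immediate. This proves (11).

Each $Z(e)$ has positive length. To see this, note that some $b\ne z$ is not loose for $e$, since $|K|>2\mu$. Its walk has an arc at $z$, so $z\in M(J)$ for the parts $J$ of the window. Choose $e_0\in B'$ for which $Z(e_0)$ has the least length $\zeta>0$. Let $J_0$ be the middle part of the window of $e_0$.

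Discard from $B'$ the arcs that have an end loose for $e_0$, and the arcs that are not in $A(J_0)$. By Lemma 3(b), this removes at most

$$2\mu|K|+2\Gamma\lambda|K|\le3\mu|K|$$

arcs. Let $e=(v,u)$ be a remaining arc. The quantity $(p(v)-h(v))-(p(u)-h(u))$ has the same value whenever $e$ is tight. By (11), applied at a time in $J_0$ when $e$ is tight, this value lies in $[-\zeta,\zeta]$. Hence, throughout the window of $e$,

$$
p_t(v)-h(v)\in Y_u:=[\xi(u)-h(u)-\zeta,\ \xi(u)-h(u)+\zeta]. \tag{12}
$$

*Step 3: counting the remaining arcs into one vertex.* Fix $u\in K$. The remaining arcs $(v,u)$ have distinct tails $v$. We classify them by the position of $Z(e)$ relative to $Y_u$.

Among the arcs with $Z(e)$ strictly above $Y_u$, take one, $e_1$, whose window is earliest. Let $t$ be in the middle part of this window. By (12) and monotonicity, the tail $v$ of every arc in this class satisfies

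$$p_t(v)-h(v)\le\max Y_u<\min Z(e_1).$$

By (11), all these tails are loose for $e_1$. So this class has at most $\mu$ arcs. The same argument with the latest window bounds by $\mu$ the number of arcs with $Z(e)$ strictly below $Y_u$.

Consider finally the arcs for which $Z(e)$ meets $Y_u$. Windows with no common part give intervals $Z(e)$ with disjoint interiors. These intervals have length at least $\zeta$, while $Y_u$ has length $2\zeta$. So a maximal family of such windows with no common parts has at most four members, and every window in the class shares a part with one of them.

A part $J$ lies in at most $k$ windows of the class, because the corresponding tails are distinct vertices of $M(I)\setminus M(J)$. This class therefore has at most $4\Lambda k\le\mu$ arcs.

Thus at most $3\mu$ arcs remain for each $u\in K$, and $|B'|\le6\mu|K|$. □

**LEMMA 5.** *There is an absolute constant $C$ such that a quiet division with a breakpoint in the interior of every part has at most $(n\beta^C)^{k/4}$ parts.*

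PROOF. For a part $J$, apply Lemma 2 to an interior breakpoint $\tau$. Both paths start in $M(J)$. Both end outside $M(I)$, because their last vertices have nonzero ext throughout the interior of the phase.

On each path, take the last vertex $y$ that lies in $M(J)$, and the first vertex $u_0$ after $y$ that lies outside $M(I)$. The vertices strictly between them belong to $M(I)\setminus M(J)$, and the two paths share none of them. So one path $P_i$ contains a segment $y,u_j,\dots,u_1,u_0$ of this kind with $j\le k/2$. Assign the *type* $i$ to $J$.

We count the parts of type $0$. For such a part, $(u_0,\dots,u_j)$ is a chain that holds on $J$, and the arc $(y,u_j)$ is tight at time $\tau$.

Suppose that this chain is lasting. The chain and $y$ determine $p_\tau(y)$. The times at which $y$ has this price form an interval, possibly a point, which meets the interior of $J$ but does not contain $J$. At most two parts have this property. So a lasting chain accounts in this way for at most $2n$ parts.

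If the chain is not lasting, charge $J$ to its longest lasting initial segment. That segment has at most $n$ extensions by one vertex, and an extension that is not lasting holds on fewer than $\Lambda$ parts. So a lasting chain is charged in this way at most $n\Lambda$ times.

Put $R=24\beta L\mu n$. There are at most $n$ chains of length $0$ and at most $n^2$ of length $1$. By Lemma 4, there are at most $kn^2R^{k/4}$ lasting chains of length at most $k/2$. Hence at most $(\Lambda+2)kn^3R^{k/4}$ parts have type $0$.

For type $1$, replace $p_t(v)$ by $t-p_t(v)$ and $c$ by $-c$. This exchanges the slopes $0$ and $1$. It preserves monotonicity, tightness, and the sets $M(J)$ and $A(J)$, which are all that Lemma 4 and the count above use. So the same bound holds for type $1$.

The lemma follows because $n^3\le2^{3k}$ and the other parameters are at most $\beta^{O(1)}$. □

PROOF OF THEOREM 5. Let $Q$ be the least integer greater than $(n\beta^C)^{k/4}$. Suppose that an interval has at least $Q^j$ interior breakpoints, where $j\ge1$. Divide it into $Q$ parts, each with at least $Q^{j-1}$ interior breakpoints. By Lemma 5 this division is not quiet. So on passing to a suitable part, either $|M|$ falls by more than $k$ or $\Phi$ falls by more than $\lambda$.

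This can be done $j$ times in succession. Neither quantity ever increases, so (8) gives $j\le n/k+n/k^2$. Thus a phase has fewer than $Q^{n/k+n/k^2+1}$ interior breakpoints. The binary logarithm of this number is

$$
\Big(\frac nk+\frac n{k^2}+1\Big)\frac k4\big(\log_2n+O(\rho)\big)=\frac n4\log_2n+O\big(n\sqrt{\log n}\big).
$$

There are at most $n+1$ phases and at most $n$ points separating them, and the theorem follows. □

PROOF OF THEOREM 1. Parts (a) and (d) follow from Theorems 2 and 3. The upper bounds in (b) and (c) follow from Theorems 2 and 5.

For the lower bound in (b), apply Theorem 4 with $q=\lfloor\sqrt{n/2-1}\rfloor$ and $\ell=q(q-1)=n/2-O(\sqrt n)$. Then $(q/\mathrm e)^\ell=n^{n/4}2^{-O(n)}$.

The lower bound in (c) follows from (a) when $W\le2^{n/4}$. For larger $W$ and large $n$, keep the same $q$, and take the largest $\ell\le q(q-1)$ with $5n(2q+1)^\ell\le W$. If $\ell=q(q-1)$, we get $n^{n/4}2^{-O(n)}$ iterations as before. Otherwise

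$$(2q+1)^\ell>\frac{W}{5n(2q+1)}=(nW)^{1-o(1)}.$$

Since $q/\mathrm e=(2q+1)^{1-o(1)}$, Theorem 4 gives $(nW)^{1-o(1)}$ iterations. All these error terms are uniform for $W>2^{n/4}$. □
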